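\documentclass[12pt]{amsart}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{times,amssymb}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{question}{Question}
\newtheorem{lemma}{Lemma}
\newtheorem{observation}{Observation}
\newcommand{\xhdr}[1]{\vspace{1.5mm}\noindent{\bf #1}}
\newcommand{\Def}{\operatorname{Def}}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{Sampled Cores and Planted Vertex Covers in Arbitrary Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Network data is often gathered by choosing a set of \emph{core nodes} and recording the edges that touch them. If the record of who was chosen is lost, the core survives only as a \emph{planted vertex cover}. Benson and Kleinberg showed that a minimal planted cover of size $k$ can be confined to a set of $O(k^2)$ nodes, and that nothing smaller is possible when an adversary picks both the graph and the core. Better bounds have required assumptions about the graph.

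We show that it is enough for the core to be random. Suppose about $k$ nodes are sampled from an arbitrary, unknown graph on $n$ nodes. We give a polynomial-time algorithm that outputs $O(k\log n/\log(n/k))$ nodes and, with high probability, includes every core node whose degree exceeds $n/k$ by a polylogarithmic factor. The output has size $O(k)$ when $k\le n^{1-\varepsilon}$, and this remains true if $k$ is unknown and an adversary varies the sampling rates by constant factors. Two information-theoretic lower bounds show that the size of the output is optimal up to a constant factor and that, for $k\ge\sqrt n$, the degree requirement is optimal up to logarithmic factors.
\end{abstract}

\maketitle

\section{Sampled graphs, lost labels, and the source of randomness}

A network is rarely observed in full. More often, someone selects a set $C$ of \emph{core} nodes, such as survey respondents, subscribers, or monitored accounts, and writes down their contacts. The other nodes form the \emph{fringe}, and edges between two fringe nodes go unrecorded. Benson and Kleinberg~\cite{BK} pointed out that such a dataset may reach an analyst without the labels that identify the core, and they asked how much of the core can be reconstructed from the graph alone. Every recorded edge meets $C$, so this is the problem of finding a planted vertex cover.

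Their aim was a theory that assumes nothing about the underlying network. Building on results of Damaschke~\cite{Dam06,Dam09}, they showed that a minimal planted cover of size at most $k$ lies in a computable set of $O(k^2)$ nodes, and that this is tight. The bound is independent of the number of nodes $n$, but it says nothing once $k$ is well above $\sqrt n$. It is vacuous on three of the five datasets in~\cite{BK}. Smaller sets were obtained there when $k$ is close to the size of a minimum cover, and when the graph comes from a dense stochastic block model. Later work extended the worst-case bound to hypergraphs~\cite{AKB} and studied search heuristics for covers planted in random graphs~\cite{KNS}. This leaves a choice between a quadratic bound and a strong hypothesis about the network.

\xhdr{Random cores.}
There is another place to put the randomness. The people who collect a dataset have no control over the network, but they do control whom they measure, and they often choose at random. We therefore let an adversary fix any \emph{host} graph, and we let the core be a random sample of its nodes.

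In statistics this design is called star sampling or neighborhood sampling. Klusowski and Wu~\cite{KW} study subgraph counting under it, and they show that some of their estimation rates cannot be achieved when the labels of the sampled nodes are withheld. They do not try to recover the labels. In the theory of planted problems, the combination of an adversarial host and a random solution was studied for graph coloring by David and Feige~\cite{DF}, and more recently by Buhai, Hua, Steurer, and V\'ari-Kakas~\cite{BHSV}. Their algorithms are spectral and rely on conditions such as expansion of the host. Our host may be disconnected, and its degrees may range over every scale. Irregular degrees are the main difficulty, because a sampled node with few contacts resembles an unsampled node with many.

We find that a random core can be confined to a set of nearly linear size. Write $\ell=\log n/\log(n/k)$, which is bounded whenever $k\le n^{1-\varepsilon}$. Using a polylogarithmic number of minimum cut computations, we find $O(\ell k)$ nodes that include every core node of degree somewhat larger than $n/k$. These are the core nodes that expect to have polylogarithmically many neighbors in the core. The condition concerns only the node being recovered, and the rest of the graph is unrestricted.

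Both the factor $\ell$ and the degree condition are inherent in the problem. The host may itself be the product of earlier measurements, in which case the data contains $\Omega(\min\{\ell,n/k\})$ equally plausible cores. And for $k\ge\sqrt n$, core nodes of degree $d\ll n/k$ can be hidden among $\Omega(n/d)$ fringe nodes. Section~\ref{sec:upper} develops the algorithm, and Section~\ref{sec:lower} proves these limits.

\section{Containing a random core in an arbitrary graph}\label{sec:upper}

Let $H$ be a simple undirected graph on a set $V$ of $n$ nodes. Fix an integer $1\le k\le n/2$, and put
\[
p=\frac kn,\qquad \ell=\frac{\log n}{\log (n/k)} .
\]
Each node joins the core $C$ independently with probability $p$, and $F=V-C$ is the fringe. The observed graph $G$ has node set $V$ and consists of the edges of $H$ with at least one endpoint in $C$. An algorithm receives $G$ and $k$, and knows nothing else about $H$.

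We write $\deg(v)$ for the degree of $v$ in $G$, and $e(v,S)$ for the number of its $G$-neighbors in a set $S$. A subscript $H$ denotes the same quantities in the host, and $N_H(v)$ is the neighborhood in the host. A function evaluated on a set means the sum of its values over that set.

\subsection{Which core nodes can be found}

\begin{question}
Can we always find a set of $k\,(\log n)^{O(1)}$ nodes that is likely to contain every non-isolated node of $C$?
\end{question}

We cannot. A small star in $G$ may be the full neighborhood of a sampled center, or it may consist of the few sampled leaves of a much larger star. If there are many stars of the first kind and one of the second, we are forced to output the leaves of almost all of them. Theorem~\ref{thm:lowdeg} makes this precise. The hidden core nodes in this example have no neighbors in the core, which suggests a second question.

\begin{question}
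Can we find such a set if it only has to contain the core nodes whose degree is large enough that they are likely to have neighbors in the core?
\end{question}

Our main result is that we can, for every host.

\begin{theorem}\label{thm:main}
There are an absolute constant $c$ and a deterministic polynomial-time algorithm with the following property. For every graph $H$, with probability at least $1-1/n$, the algorithm outputs a set $D$ of at most $c\,\ell k$ nodes that contains every core node of degree at least $c\,\ell^2(n/k)\log n$.
\end{theorem}

In particular, suppose that $k\le n^{1-\varepsilon}$ and that the minimum degree of $H$ is a large enough multiple of $(n/k)\log n$. Then the entire core is confined to $O(k)$ nodes. This is the order of minimum degree that ensures that every node of $H$ shows up in the data.

Neither of the standard tools gives such a bound. Take $k=n^{3/4}$, and let $d$ be above the threshold in the theorem. If half of $H$ is $d$-regular and the other half is $(2d/p)$-regular, then ordering by degree puts about $n/2$ fringe nodes ahead of half of the core. Next, let $H$ consist of $N\ge 3/p$ disjoint copies of $K_{d,3d/p}$. With high probability, $G$ has no isolated nodes and $|C|\ge 2dN$. The large side of any one copy, together with the small sides of the others, is then a minimal vertex cover of size at most $|C|$. So the union of all such covers, which is the set used in~\cite{BK}, is all of $V$.

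\xhdr{The idea of the algorithm.}
A core node shows its whole degree, while a fringe node shows about a $p$ fraction of it. Let $x$ be a core node of degree $d$, and let $y$ be a core neighbor of $x$. For every sampled neighbor of host degree $d$, the node $y$ typically has about $1/p$ unsampled ones, and these have observed degree about $pd$. We therefore give each node a budget proportional to $p$ times its number of neighbors of degree about $pd$. It spends this budget nominating neighbors of degree about $d$, and we keep the nodes with $\Omega(pd)$ nominations. The total budget limits the size of the output.

The trouble is that $y$ may also have many fringe neighbors of host degree $d/p$. These look like $x$, and they may swamp the budget. However, being swamped reflects a property of $H$, and $H$ was fixed before the sample was drawn. If most core neighbors of $x$ are swamped, then most fringe neighbors of $x$ are swamped too, one degree scale higher. So a swamped node may restrict its attention to candidates whose own neighbors are swamped. If it is still swamped, it restricts again. Each round refers to degrees larger by a factor of $1/p$, so there are only $O(\ell)$ rounds.

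\subsection{Supply, demand, and minimum cuts}

We define ``swamped'' through a flow problem, so that a few nodes cannot swamp many others. Fix a graph, a set $X$ of \emph{suppliers}, a set $B$ of \emph{consumers}, a supply $s>0$, and demands $\mu:B\to\mathbb R_{\ge0}$. A node may play both roles. For $Y\subseteq B$, let
\[
f_X(Y)=\sum_{a\in X}\min\{s,e(a,Y)\}-\mu(Y).
\]
This function is submodular, so the union of its minimizers is a minimizer. We call this union the \emph{deficient set} and denote it by $\Def(X,B,s,\mu)$. The consumers outside it are the swamped ones. A \emph{shipment} is a function $X\times B\to[0,1]$ that vanishes on non-adjacent pairs.

The first lemma records standard facts about minimum cuts~\cite{FF,GGT}.

\begin{lemma}\label{lem:cut}
The set $Y=\Def(X,B,s,\mu)$ can be found with one minimum cut computation, and it can only grow when $X$ is replaced by a subset. Moreover, there is a shipment $g$ such that
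\begin{itemize}
\item[(a)] $g(X,b)\le\mu(b)$ for all $b\in B$, with equality if $b\notin Y$;
\item[(b)] $g(a,Y)=\min\{s,e(a,Y)\}$ for all $a\in X$;
\item[(c)] $g(a,B-Y)+e(a,Y)\le s$ whenever $g(a,B-Y)>0$.
\end{itemize}
\end{lemma}

\begin{proof}
Build a network on disjoint copies of $X$ and $B$. It has an arc of capacity $s$ from the source to each supplier, an arc of capacity $1$ from each supplier to each adjacent consumer, and an arc of capacity $\mu(b)$ from each consumer $b$ to the sink. The cheapest cut whose sink side meets $B$ in a given set $Z$ has value $\mu(B)+f_X(Z)$. So $Y$ is read off from the minimum cut with the largest sink side.

A maximum flow $g$ has value $\mu(B-Y)+\sum_a\min\{s,e(a,Y)\}$. It follows that the bounds $g(X,b)\le\mu(b)$ for $b\notin Y$ and $g(a,Y)\le\min\{s,e(a,Y)\}$ are all tight, which gives (a) and (b). If $g(a,B-Y)>0$, then $g(a,Y)<s$. Hence $g(a,Y)=e(a,Y)$, which gives (c).

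Finally, let $X'\subseteq X$ have deficient set $Y'$. Since $f_{X'}$ is submodular and $f_X-f_{X'}$ is monotone,
\[
f_{X'}(Y\cup Y')-f_{X'}(Y')\le f_{X'}(Y)-f_{X'}(Y\cap Y')\le f_X(Y)-f_X(Y\cap Y')\le0 .
\]
Thus $Y\cup Y'$ minimizes $f_{X'}$, and so $Y\subseteq Y'$.
\end{proof}

Conversely, a shipment can certify on which side of the cut a set of consumers lies.

\begin{lemma}\label{lem:cert}
Let $Y=\Def(X,B,s,\mu)$, let $h$ be a shipment, and let $R\subseteq B$.
\begin{itemize}
\item[(a)] Suppose $h(X,b)>\mu(b)$ for all $b\in R$, and $h(a,R)+e(a,B-R)\le s$ whenever $h(a,R)>0$. Then $R\cap Y=\emptyset$.
\item[(b)] Suppose $h(X,b)<\mu(b)$ for all $b\in R$, and $h(a,R)\ge\min\{s,e(a,R)\}$ for all $a\in X$. Then $R\subseteq Y$.
\end{itemize}
\end{lemma}

\begin{proof}
For (a), let $Z=R\cap Y$. If $h(a,Z)>0$, then $e(a,Y-Z)+h(a,Z)\le\min\{s,e(a,Y)\}$. So removing $Z$ from $Y$ lowers the term of each supplier $a$ by at least $h(a,Z)$. Hence $f_X(Y-Z)\le f_X(Y)-h(X,Z)+\mu(Z)$. This contradicts the minimality of $f_X(Y)$ unless $Z$ is empty.

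For (b), let $Z=R-Y$. If $h(a,R)=e(a,R)$, then $h(a,Z)=e(a,Z)$. Otherwise $s\le h(a,R)\le e(a,Y)+h(a,Z)$. In both cases, adding $Z$ to $Y$ raises the term of $a$ by at most $h(a,Z)$. Hence $f_X(Y\cup Z)\le f_X(Y)+h(X,Z)-\mu(Z)$, and again $Z$ must be empty.
\end{proof}

\subsection{The algorithm}

Besides $p$, the algorithm has three parameters: a number of levels $L\ge2$, a tolerance $\gamma>1$, and a sample size $m\ge1$. We write $\Gamma=\gamma^L$ and require
\begin{equation}\label{eq:params}
\Gamma\ge \mathrm e,\qquad (p\gamma)^L\le 1/n,\qquad 18L\Gamma^7p\le1 .
\end{equation}
The first condition gives $\gamma-1\ge1/L$ and $1-1/\gamma\ge1/(2L)$. The third gives $\gamma p<1/2$. For Theorem~\ref{thm:main} we will take $L=O(\ell)$, $\Gamma=O(1)$, and $m=O(\ell^2\log n)$.

Let $\delta=2\Gamma^4m/p$. A \emph{scale} is a number $d\in\{\delta,2\delta,4\delta,\dots\}$ with $d<n$. Scales are processed separately, and we suppress $d$ in the notation. For $0\le r\le L$, put $d_r=dp^{1-r}$, so that $d_1=d$ and
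\begin{equation}\label{eq:d0}
d_0=pd\ge2\Gamma^4m .
\end{equation}
Around each $d_r$ we take a narrow and a wide band of degrees,
\begin{align*}
A_r&=\{v:\ \gamma^{-r}d_r\le\deg(v)\le2\gamma^{r}d_r\},\\
W_r&=\{v:\ \gamma^{r-2L}d_r\le\deg(v)\le2\gamma^{2L-r}d_r\}.
\end{align*}
Then $A_r\subseteq W_r$. Also $A_L=\emptyset$, because $\gamma^{-L}d_L=d_0(p\gamma)^{-L}\ge n$. Writing $w_r(b)=e(b,W_r)$, we define
\begin{gather*}
B_r=\{b:\ w_r(b)>\gamma m/p\},\qquad K_r=18L\Gamma^3\gamma^{4(L-r)},\qquad \mu_r(b)=K_r\,p\,w_r(b),\\
s_r=4L\gamma^{2r+1}d_r,\qquad \alpha_r=\tfrac12\gamma^{-3(L-r)} .
\end{gather*}
The powers of $\gamma$ make each level slightly more lenient than the one below it. This slack will absorb the sampling error. Note that $pK_r\le1$ by~\eqref{eq:params}.

\begin{algorithm}[ht]
\DontPrintSemicolon
\caption{Nested cuts across degree scales}\label{alg:main}
\KwIn{Graph $G$ and parameters $p,L,\gamma,m$}
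\KwOut{Set $D$ of candidate core nodes}
$D\leftarrow\emptyset$\;
\For{each scale $d$}{
 $X_{L,j}\leftarrow\emptyset$ for $j=0,\dots,L-1$\;
 \For{$r=L-1,\dots,0$}{
  $X_{r,0}\leftarrow A_r$\;
  \For{$j=0,\dots,L-2$}{
   $Y_{r,j}\leftarrow\Def(X_{r+1,j},B_r,s_r,\mu_r)$\;
   $X_{r,j+1}\leftarrow\{a\in A_r:\ e(a,Y_{r,j})<\alpha_r\deg(a)\}$\;
  }
 }
 $T\leftarrow\bigcup_{j=0}^{L-2}\{a\in X_{1,j}:\ e(a,Y_{0,j})\ge\alpha_0d_0\}$\;
 $D\leftarrow D\cup T\cup X_{1,L-1}$\;
}
\end{algorithm}

In Algorithm~\ref{alg:main}, the set $X_{1,j}$ holds the candidates that survive $j$ rounds of restriction. The set $Y_{0,j}$ holds the consumers that these candidates do not swamp, and $T$ holds the nominated nodes. The algorithm makes $O(L^2\log n)$ minimum cut computations. By Lemma~\ref{lem:cut} and downward induction on $r$,
\begin{equation}\label{eq:nested}
X_{r,0}\supseteq X_{r,1}\supseteq\cdots\qquad\text{and}\qquad Y_{r,0}\subseteq Y_{r,1}\subseteq\cdots .
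\end{equation}

The analysis uses very little about the sample. A \emph{test} is a function $\varphi:V\to[0,1]$. We say that $C$ \emph{passes} it if
\[
\varphi(C)\le\gamma\max\{p\varphi(V),m\},\qquad\text{and}\qquad \varphi(C)\ge p\varphi(V)/\gamma\ \text{ whenever }p\varphi(V)\ge m .
\]

\begin{proposition}\label{prop:det}
Assume~\eqref{eq:params}. For every host $H$ there is a family of $O(nL^2\log n)$ tests, not depending on $C$, with the following property. If $C$ passes all of them, then the output of Algorithm~\ref{alg:main} contains every core node of degree at least $\delta$ and has at most $218\,L\Gamma^{13}pn$ nodes.
\end{proposition}

We prove this in the next two subsections.

\subsection{Comparing the observed graph with the host}

The sets computed by the algorithm depend on $C$, so concentration bounds do not apply to them directly. Instead, we compare them with the result of an imaginary run on $H$.

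Fix a scale. For $1\le r\le L$, define $A_r^*$, $W_r^*$, and $w_r^*$ as above, but using degrees and edges in $H$. Put
\[
B_r^*=\{b:\ w_r^*(b)\ge m/p^2\},\qquad \mu_r^*(b)=\gamma^3K_r\,p\,w_r^*(b),\qquad s_r^*=s_r/\gamma,\qquad\alpha_r^*=\alpha_r/\gamma .
\]
Run the recursion of Algorithm~\ref{alg:main} in $H$ with these data, from level $L$ down to level $1$. Call the resulting sets $X_{r,j}^*$ and $Y_{r,j}^*$. Let $g_{r,j}$ be the shipment that Lemma~\ref{lem:cut} provides for $Y^*_{r,j}$, extended by zero to $V\times V$.

Our tests are the constant function $1$ and the following, for every scale, every node $v$, and all $r$ and $j$:
\begin{itemize}
\item the indicators of $N_H(v)$, of $N_H(v)\cap W_r^*$, and of $N_H(v)\cap Y_{r,j}^*$;
\item the function $a\mapsto g_{r,j}(a,v)$;
\item the function equal to $g_{r,j}(v,b)$ at $b\in Y_{r,j}^*$ and to zero elsewhere.
\end{itemize}
None of these depends on $C$. We assume from now on that $C$ passes them all.

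\begin{observation}\label{obs:bands}
Let $1\le r\le L$. Then $C\cap A_r=C\cap A_r^*$ and $C\cap W_r=C\cap W_r^*$. Moreover, $F\cap W_r^*\subseteq W_{r-1}$ and $F\cap A_{r-1}\subseteq A_r^*$.
\end{observation}

\begin{proof}
A core node has the same degree in both graphs. A fringe node $v$ has $\deg(v)=|N_H(v)\cap C|$. If $v\in W_r^*$, then $p\deg_H(v)\ge d_0/\Gamma^2\ge m$ by~\eqref{eq:d0}. If $v\in A_{r-1}$, then $\deg(v)\ge d_0/\Gamma>\gamma m$, which also forces $p\deg_H(v)\ge m$. In either case, $\deg(v)$ is within a factor $\gamma$ of $p\deg_H(v)$. The inclusions now follow from the definitions of the bands.
\end{proof}

Thus level $r$ of the host appears twice in $G$: its sampled nodes appear at level $r$, and its unsampled nodes at level $r-1$. The key lemma says that the imaginary run is sandwiched between these two appearances, with no exceptional nodes.

\begin{lemma}\label{lem:sandwich}
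For $1\le r\le L$ and $0\le j\le L-1$,
\[
\text{\rm(a) }\ C\cap X_{r,j}^*\subseteq X_{r,j},\qquad\qquad \text{\rm(b) }\ F\cap X_{r-1,j}\subseteq X_{r,j}^* .
\]
For $1\le r\le L-1$ and $0\le j\le L-2$,
\[
\text{\rm(c) }\ F\cap Y_{r,j}\subseteq Y_{r,j}^*,\qquad\qquad \text{\rm(d) }\ C\cap Y_{r,j}^*\subseteq Y_{r-1,j} .
\]
\end{lemma}

\begin{proof}
Observation~\ref{obs:bands} gives (a) and (b) for $j=0$. It also gives them for $r=L$, since $A_L^*=\emptyset$. Now let $r<L$, and assume that (a) and (b) hold at level $r+1$. Fix $j\le L-2$, and write $Y^*=Y_{r,j}^*$ and $g=g_{r,j}$. We prove (c) and (d) for $(r,j)$, and then (a) and (b) for $(r,j+1)$.

\emph{Proof of (c).} Let $R=(F\cap B_r)-Y^*$. We must show that $R$ is disjoint from $Y_{r,j}$. Let $h$ be the restriction of $g$ to suppliers in $C$ and consumers in $R$. By (a) at level $r+1$, this is a shipment in $G$ from $X_{r+1,j}$. We check the hypotheses of Lemma~\ref{lem:cert}(a).

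A node $b\in R$ is in the fringe, so
\[
\gamma m/p<w_r(b)=|N_H(b)\cap W_r^*\cap C|\le\gamma\max\{pw_r^*(b),m\}.
\]
Hence $b\in B_r^*$ and $w_r(b)\le\gamma pw_r^*(b)$. Since $b\notin Y^*$, Lemma~\ref{lem:cut}(a) gives $g(V,b)=\mu_r^*(b)$, which is at least $m/p$. Therefore
\[
h(V,b)=g(C,b)\ge p\mu_r^*(b)/\gamma=\gamma^2K_rp^2w_r^*(b)>\mu_r(b).
\]

Next, suppose that $h(a,R)>0$. Lemma~\ref{lem:cut}(c) gives $h(a,R)+e_H(a,Y^*)\le s_r/\gamma$. Since $a\in A_{r+1}^*$ and $r\ge1$, we also have
\[
e(a,C)\le2\gamma^{r+2}d_r\le \frac{s_r}{2L}\le(1-1/\gamma)s_r .
\]
As $B_r-R\subseteq Y^*\cup C$, adding these two bounds gives $h(a,R)+e(a,B_r-R)\le s_r$.

\emph{Proof of (d).} Now let $R=C\cap Y^*$. A node $b\in R$ has $w_r^*(b)\ge m/p^2$ neighbors in $W_r^*$, and all of these edges are observed. At most a $\gamma p$ fraction of these neighbors are in $C$. The rest lie in $W_{r-1}$ by Observation~\ref{obs:bands}. So
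\[
w_{r-1}(b)\ge(1-\gamma p)w_r^*(b)>\gamma m/p,
\]
and hence $R\subseteq B_{r-1}$. Define a shipment $h$ in $G$ from $X_{r,j}$ to $R$ as follows. A fringe supplier $a$ sends $g(a,b)$ to each $b\in R$. A core supplier sends $1$ to each of its neighbors in $R$. We check the hypotheses of Lemma~\ref{lem:cert}(b).

The core suppliers lie in $C\cap W_r^*$. So each $b\in R$ receives at most $\mu_r^*(b)+\gamma pw_r^*(b)$. Using $K_{r-1}=\gamma^4K_r$ and $pK_{r-1}\le1$, we get
\[
\frac{\mu_{r-1}(b)-h(V,b)}{pw_r^*(b)}\ \ge\ K_{r-1}(1-\gamma p)-\gamma^3K_r-\gamma\ \ge\ \gamma^3K_r(\gamma-1)-2\gamma\ >\ 0 .
\]

A core supplier has $h(a,R)=e(a,R)$ by definition. A fringe supplier $a$ lies in $X_{r+1,j}^*$ by (b) at level $r+1$, so Lemma~\ref{lem:cut}(b) leaves two cases. In the first, $g$ equals $1$ on every edge from $a$ to $Y^*$, and then $h(a,R)=e(a,R)$. In the second, $g(a,Y^*)=s_r/\gamma\ge m/p$, and then
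\[
h(a,R)=g(a,Y^*\cap C)\ge ps_r/\gamma^2=s_{r-1}.
\]

\emph{Proof of (a).} Let $a\in C\cap X_{r,j+1}^*$. Then $a\in A_r$ and $p\deg(a)\ge m$. By (c),
\[
e(a,Y_{r,j})\le e_H(a,Y^*)+e(a,C)<(\alpha_r/\gamma+\gamma p)\deg(a)\le\alpha_r\deg(a).
\]
The last step uses $\alpha_r(1-1/\gamma)\ge1/(4L\Gamma^3)\ge\gamma p$. Thus $a\in X_{r,j+1}$.

\emph{Proof of (b).} Consider any node $a\in A_r^*-X_{r,j+1}^*$, whether core or fringe. By definition and~\eqref{eq:d0},
\[
e_H(a,Y^*)\ge\frac{\alpha_r}{\gamma}\deg_H(a)\ge\frac{d_0}{2\Gamma^4p}\ge\frac mp .
\]
All edges from $a$ to $C$ are observed, so (d) gives
\begin{equation}\label{eq:votes}
e(a,Y_{r-1,j})\ge e_H(a,Y^*\cap C)\ge\alpha_r\,p\deg_H(a)/\gamma^2 .
\end{equation}
Now let $a\in F\cap X_{r-1,j+1}$. Then $a\in A_r^*$ and $\deg(a)\le\gamma p\deg_H(a)$. If $a$ were not in $X_{r,j+1}^*$, then~\eqref{eq:votes} would give $e(a,Y_{r-1,j})\ge\alpha_r\gamma^{-3}\deg(a)=\alpha_{r-1}\deg(a)$. This contradicts $a\in X_{r-1,j+1}$.
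\end{proof}

The containment half of Proposition~\ref{prop:det} follows.

\begin{lemma}\label{lem:contain}
Every core node $x$ with $\deg(x)\ge\delta$ belongs to $D$.
\end{lemma}

\begin{proof}
Take the scale with $d\le\deg(x)<2d$, so that $x\in X_{1,0}^*$. If $x\in X_{1,L-1}^*$, then $x\in X_{1,L-1}$ by Lemma~\ref{lem:sandwich}(a). Otherwise $x\in X_{1,j}^*-X_{1,j+1}^*$ for some $j\le L-2$. Then $x\in X_{1,j}$ by Lemma~\ref{lem:sandwich}(a), and~\eqref{eq:votes} gives $e(x,Y_{0,j})\ge\alpha_1d_0/\gamma^2\ge\alpha_0d_0$. Hence $x\in T$.
\end{proof}

\subsection{Bounding the size of the output}

At each scale the algorithm adds the two sets $T$ and $X_{1,L-1}$. The first is limited by the total budget. Because the cuts are nested, the budget is spent only once over all the rounds.

\begin{lemma}\label{lem:T}
At each scale, $|T|\le72L\Gamma^{12}p\,|W_0|$.
\end{lemma}

\begin{proof}
Put $Y_{0,-1}=\emptyset$ and $t_j(a)=\min\{s_0,e(a,Y_{0,j})\}$. Comparing the minimizer $Y_{0,j}$ with the set $Y_{0,j-1}$ gives
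\[
\sum_{a\in X_{1,j}}\bigl(t_j(a)-t_{j-1}(a)\bigr)\le\mu_0(Y_{0,j})-\mu_0(Y_{0,j-1}).
\]
Sum this over $0\le j\le L-2$. By~\eqref{eq:nested}, each $a\in A_1$ contributes exactly $t_{J(a)}(a)$, where $J(a)$ is the largest $j\le L-2$ with $a\in X_{1,j}$. If $a\in T$, this contribution is at least $\alpha_0d_0$, because $t_j(a)$ is nondecreasing in $j$ and $s_0\ge\alpha_0d_0$. Therefore
\[
\alpha_0d_0|T|\le\mu_0(B_0)\le K_0\,p\sum_{v\in W_0}\deg(v)\le2K_0\Gamma^2p\,d_0|W_0| .
\]
Substituting $K_0=18L\Gamma^7$ and $\alpha_0=1/(2\Gamma^3)$ gives the claim.
\end{proof}

A node can survive every round because nodes outside $B_r$, whose counts are too small to trust, are never declared deficient. The next lemma shows that this effect does not grow as it passes down through the levels. This is where we need the limit on supplies.

\begin{lemma}\label{lem:survivors}
At each scale, $|F\cap X_{1,L-1}|\le4\Gamma^2mn/d$.
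\end{lemma}

\begin{proof}
Since a scale exists, we have $pn\ge m$, and so $|C|\le\gamma pn$. For $1\le r\le L$, let $z_r=d_r\,|F\cap X_{r,L-r}|$. Then $z_L=0$. Fix $r<L$, and write
\[
X=X_{r+1,L-r-1},\qquad Y=Y_{r,L-r-1},\qquad R=(C\cap B_r)-Y .
\]
A node of $F\cap X_{r,L-r}$ lies in $W_r$ and has degree at least $d_r/\Gamma$. At least half of its neighbors are outside $Y$, and all of its neighbors are in $C$. Counting these edges from their other endpoints gives
\begin{equation}\label{eq:zr}
\frac{z_r}{2\Gamma}\le w_r(C-Y)\le|C|\,\frac{\gamma m}{p}+w_r(R)\le\gamma^2mn+w_r(R).
\end{equation}
The inequality $f_X(Y\cup R)\ge f_X(Y)$ implies that
\begin{equation}\label{eq:hall}
K_r\,p\,w_r(R)\le\sum_{a\in X}\min\{s_r,e(a,R)\}\le s_r|F\cap X|+\sum_{b\in R}e(b,C\cap X).
\end{equation}
The first term on the right equals $s_rz_{r+1}/d_{r+1}$, which is at most $4L\Gamma^2p\,z_{r+1}$.

For the second term, fix $b\in R$ and let $S=N_H(b)\cap W_{r+1}^*$. By Observation~\ref{obs:bands}, we have $e(b,C\cap X)\le|S\cap C|$ and $w_r(b)\ge|S-C|$. If $p|S|\ge m$, then $|S\cap C|\le\gamma p|S|\le2\gamma p|S-C|$. Otherwise $|S\cap C|\le\gamma m<pw_r(b)$. In both cases, $e(b,C\cap X)\le2\gamma pw_r(b)$.

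Since $K_r-2\gamma\ge16L\Gamma^3$, inequality~\eqref{eq:hall} now gives $w_r(R)\le z_{r+1}/(4\Gamma)$. Together with~\eqref{eq:zr} and $\gamma^2\le\Gamma$, this yields $z_r\le2\Gamma^2mn+z_{r+1}/2$. Hence $z_1\le4\Gamma^2mn$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:det}]
Containment is Lemma~\ref{lem:contain}. If there are no scales, then $D$ is empty. Otherwise, $D$ has at most $\gamma pn$ core nodes. By Lemma~\ref{lem:survivors}, the sets $X_{1,L-1}$ contribute at most $8\Gamma^2mn/\delta\le pn$ fringe nodes over all scales. A given node lies in $W_0$ for at most $2+4\log_2\Gamma\le3\Gamma$ scales. So by Lemma~\ref{lem:T}, the sets $T$ contribute at most $216L\Gamma^{13}pn$ nodes. Adding the three bounds finishes the proof.
\end{proof}

\subsection{Uniform samples, biased samples, and unknown core size}

It remains to choose the parameters so that a random core passes the tests.

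\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $L=\lceil2\ell\rceil$ and $\gamma=1+2/L$, so that $4\le\Gamma\le\mathrm e^2$. If $18L\Gamma^7p>1$, then $n=O(\ell k)$ and we output $V$. Otherwise $\gamma\le2\le p^{-1/2}$. Hence $(p\gamma)^L\le p^{\ell}=1/n$, and~\eqref{eq:params} holds.

For any test $\varphi$, the quantity $\varphi(C)$ is a sum of independent $[0,1]$-valued random variables, and its mean is $p\varphi(V)$. By the Chernoff bounds, $C$ fails the test with probability at most $2\exp(-m/(8L^2))$. There are $n^{O(1)}$ tests. So if $m$ is a large enough multiple of $L^2\log n$, then $C$ passes them all with probability at least $1-1/n$. Proposition~\ref{prop:det} now gives the theorem.
\end{proof}

The same tail bounds hold for sampling without replacement~\cite{Hoe}, so Theorem~\ref{thm:main} also holds when $C$ is a uniformly random set of exactly $k$ nodes.

Real samples are seldom exactly uniform, and an analyst who has lost the labels may not know $k$. The next theorem allows for both.

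\begin{theorem}\label{thm:biased}
Fix $0<\varepsilon\le1$ and an integer $\kappa\ge1$. There are a constant $c'$ and a polynomial-time algorithm that orders the nodes of $G$, without being given $k$, with the following property. Let $H$ be any graph and let $k\le n^{1-\varepsilon}$. Suppose each node $v$ joins $C$ independently with its own unknown probability $p_v\in[p/\kappa,\kappa p]$. Then with probability at least $1-1/n$, the first $c'k$ nodes of the ordering include every core node of degree at least $c'(n/k)\log n$.
\end{theorem}

\begin{proof}
Take $L=\lceil2/\varepsilon\rceil$ and $\gamma=4\kappa$, and let $m$ be a large multiple of $\kappa\log n$. We may assume that $n$ is large in terms of $\varepsilon$ and $\kappa$. Then~\eqref{eq:params} holds with $p$ replaced by any guess $p'=2^i/n\le n^{-\varepsilon}$, where $i\ge0$ is an integer. Run Algorithm~\ref{alg:main} with each guess, and discard any output with more than $218L\Gamma^{13}p'n$ nodes. List the remaining outputs in increasing order of $p'$, skipping repeated nodes, and then list all other nodes.

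Consider the guess with $p/2<p'\le p$. For every test $\varphi$, the mean of $\varphi(C)$ lies between $p'\varphi(V)/\kappa$ and $2\kappa p'\varphi(V)$. By the Chernoff bounds, each test for this guess fails with probability at most $2\exp(-m/(4\kappa))$. So with probability at least $1-1/n$, Proposition~\ref{prop:det} shows that the output for this guess is kept and contains the required nodes. Summing a geometric series, the outputs up to and including this one have at most $436L\Gamma^{13}k$ nodes in total.
\end{proof}

\section{Limits on recovery}\label{sec:lower}

We return to uniform sampling. The bounds in this section hold for all algorithms, including randomized ones with unlimited running time.

\subsection{Graphs that were measured more than once}

Found data may have passed through several hands. If the host is itself the result of earlier measurements, nothing in the data says which measurement came last. Hiding a solution among symmetric copies is a standard device in list-decodable learning~\cite{CSV}. Here the number of copies is limited by the fact that each measurement reduces the degrees of fringe nodes by a factor of about $1/p$.

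\begin{theorem}\label{thm:repeat}
Let $n\ge9$, and let $t$ be an integer with $1\le t\le\ell/2$. For every algorithm that outputs a set $D$ of at most $M$ nodes, there is a host of minimum degree at least $(n/k)\sqrt n/3$ on which
\[
\E|D\cap C|\le\frac{2M}{t}+tpk .
\]
\end{theorem}

\begin{proof}
Let $C_1,\dots,C_t$ be independent samples of $V$ at rate $p$. Let $H$ consist of all pairs of nodes that meet each of $C_2,\dots,C_t$, and let $C=C_1$. Then $C$ is independent of $H$, and $G$ consists of the pairs that meet all $t$ samples. Since $G$ is a symmetric function of the samples, $\E|D\cap C_i|$ does not depend on $i$. Moreover,
\[
\sum_i|D\cap C_i|\le|D|+\sum_{i<j}|C_i\cap C_j| .
\]
Taking expectations gives $\E|D\cap C|\le M/t+tpk/2$.

A node of $Z=C_2\cap\dots\cap C_t$ is adjacent in $H$ to every other node. (If $t=1$, then $Z=V$.) The size of $Z$ is binomial with mean $np^{t-1}\ge\sqrt n/p\ge6$. By a Chernoff bound, $|Z|\ge\sqrt n/(2p)$ with probability at least $1/2$. In that event $H$ has minimum degree at least $\sqrt n/(3p)$. Conditioning on this property of $H$ at most doubles $\E|D\cap C|$, and it leaves the distribution of $C$ unchanged. So some fixed host with this property satisfies the bound.
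\end{proof}

For large $n$, every node of these hosts meets the degree requirement of Theorem~\ref{thm:main}. Take $t=\lfloor\min\{\ell/2,1/(4p)\}\rfloor$. If $t\ge1$, then an output of at most $tk/8$ nodes captures at most $k/2$ core nodes in expectation. If $t=0$, then $\min\{\ell k,n\}\le4k$, which is the order of the core itself. So the bound $O(\min\{\ell k,n\})$ given by Theorem~\ref{thm:main} is optimal up to a constant factor.

This also settles \emph{precision at core size}, one of the two measures in the experiments of~\cite{BK}. Suppose that $\sqrt n\le k\le n/\log_2^2n$ and that every node meets the degree requirement. Guessing $k$ random nodes from the set in Theorem~\ref{thm:main} gives expected precision $\Omega(1/\ell)$. Theorem~\ref{thm:repeat} with $M=k$ and $t=\lfloor\ell/2\rfloor$ shows that no method can guarantee more than $O(1/\ell)$.

\subsection{Core nodes of low degree}

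We now extend the star example from Question~1 to larger degrees.

\begin{theorem}\label{thm:lowdeg}
Let $c_0=10^{-6}$ and $1\le d\le c_0\min\{k,n/k\}$. For every algorithm that outputs at most $c_0\min\{n,k^2\}/d$ nodes, there is a host on which it misses a core node of degree at least $d$ with probability at least $1/2$.
\end{theorem}

\begin{proof}
Let $q=\min\{k,1/p\}$, so that the output $D$ has at most $M=c_0kq/d$ nodes. Put $n_1=\lceil100d/p\rceil$ and $n_2=\lfloor q/(100p)\rfloor$. Let $\pi$ be the distribution of a pair $(x,y)$ of independent binomial variables with parameters $(n_1,p)$ and $(n_2,p)$. Call a pair \emph{typical} if
\[
d\le x\le200d\qquad\text{and}\qquad q/200\le y\le q/50 .
\]
By Chebyshev's inequality, typical pairs have total probability at least $0.98$. They also satisfy $(1-p)^{x+y}\ge1-p(x+y)\ge0.95$.

We use two kinds of random complete bipartite blocks. A \emph{decoy} is $K_{n_1,y}$, where $y$ is drawn as above and replaced by $0$ if it exceeds $q/50$. A \emph{target} is $K_{x,n_2}$, where $x$ is drawn as above. Let $N=\lfloor k/(200d)\rfloor$. The host consists of one target and $N-1$ decoys, all independent, padded to $n$ nodes with isolated nodes and labeled uniformly at random. The blocks fit, because a decoy has at most $102d/p$ nodes and a target has at most $102d/p+n/100$.

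Fix a typical pair $(x,y)$. With probability $\pi(x,y)(1-p)^y$, a decoy has $x$ sampled nodes on its first side and has a second side of size $y$ with no sampled node. With probability $\pi(x,y)(1-p)^x$, a target has a first side of size $x$ with no sampled node and has $y$ sampled nodes on its second side. In both events, the block is observed as $K_{x,y}$ together with isolated nodes. Using independent coin flips, shrink each of these events to have probability exactly $0.95\,\pi(x,y)$. Call a block \emph{plain} if one of the shrunken events occurs, and call the second side of the observed $K_{x,y}$ its \emph{marked side}.

The two kinds of block are plain with the same probability, which is at least $0.93$. Conditioned on being plain, they give the same distribution of observed graph and marked side. So the probability that the target is plain and $D$ contains its marked side does not change if we replace the target by one more decoy. After this replacement the $N$ blocks are exchangeable, and $D$ can contain at most $200M/q$ marked sides. The probability is therefore at most
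\[
\frac{200M}{qN}\le80000\,c_0=0.08 .
\]
The marked side of a plain target consists of core nodes of degree at least $d$. So with probability at least $0.85$ the algorithm misses such a node. By averaging, this holds for some fixed host.
\end{proof}

For small $k$ this bound is matched by the kernelization argument used in~\cite{BK}. Suppose that $k$ and $d$ are at least a large multiple of $\log n$. With high probability, $|C|\le2k$ and every node of host degree at least $d$ has at least $d/4$ fringe neighbors. The set $S$ of nodes with observed degree above $2k$ then lies in $C$, and $G-S$ has at most $4k^2$ edges. So $S$, together with the nodes of degree at least $d/4$ in $G-S$, is a set of size $O(k+k^2/d)$ that contains every core node of degree at least $d$.

Combining this with Theorems~\ref{thm:main} and~\ref{thm:lowdeg} locates the threshold for every core size. Up to polylogarithmic factors, the core nodes of degree at least $d$ can be confined to a set of nearly linear size in every host exactly when $d\ge\min\{k,n/k\}$. Kernelization is already optimal for $k\le\sqrt n$. Theorem~\ref{thm:main} covers the range above $\sqrt n$, where the quadratic bound stops being informative.

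\section{Discussion}

The quadratic bound for planted vertex covers allows an adversary to choose both the network and the nodes that are measured. We have shown that when the second choice is random, the well-connected part of the core can be confined to a set of linear or nearly linear size, whatever the network. For anyone who releases sampled network data, this means that deleting the labels gives limited protection. When $k\le n^{1-\varepsilon}$, all participants of sufficiently high degree can be placed on a list only a constant factor longer than the sample.

Several questions remain open. For $k>\sqrt n$ and $d\ll n/k$, we know that $\Omega(n/d)$ nodes are necessary, but our best upper bound is $O(\min\{n,k^2/d\})$. We suspect that the lower bound is correct up to logarithmic factors. It would also be interesting to know whether a random core similarly improves the $\Theta(k^r)$ bound for hypergraphs of rank $r$~\cite{AKB}.

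Finally, our results are theoretical. The constants are large, and we have not tested the algorithm on data. Some real cores, such as the employees of one company, are also much further from uniform than Theorem~\ref{thm:biased} allows. Proposition~\ref{prop:det} applies to any sampling design that is likely to pass a fixed family of polynomially many tests. Designs that follow edges, such as snowball sampling, need not do so, and they seem to call for new ideas.

\end{document}
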